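# Zero-Gap Online Coordination of PV Inverters and Fully Sized Air Conditioners with Bounded Cumulative Network Violation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fan, He, Zhou and Cui coordinate photovoltaic (PV) inverters and inverter air conditioners (IACs) with one price update per time slot. They bound the time-average utility loss by the optimum plus a Lyapunov term $B/V$ and a tracking term $NLY$. This paper removes both terms when the IACs are fully sized, meaning that each can hold any temperature in its comfort band. We keep their model (quadratic losses, leaky first-order rooms, linearized network) and change the local response and the dual update. With a small constant step size, on every input sequence and every horizon, all temperature limits hold and the total loss is at most that of a clairvoyant scheduler. Network constraints remain soft. Under a Slater condition, their signed excess over the measurement error, summed over any time window, is bounded above by a constant. If the dual function also has quadratic growth, the per-slot violation is eventually of the order of the input drift plus the measurement error. An example shows that a zero gap requires this order in the drift. Undersized IACs add a term quadratic in the ambient temperature drift, which causal controllers cannot avoid in general.**

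***Index Terms*—Active distribution networks, online distributed optimization, time-coupling constraints, inverter air conditioners, dynamic regret.**

## I. INTRODUCTION

The operator of an active distribution network (ADN) can regulate voltages and substation power by posting prices to customer-owned distributed energy resources (DERs). When conditions change quickly, there is time for only one price update per slot. Thermal loads complicate the task, because the power drawn now determines the comfort and the feasible actions of later slots.

Lyapunov optimization [2] is the usual way to decouple such constraints. It gives an optimality gap $B/V$, where the weight $V$ is limited by the storage size [3]. Qin *et al.* [4] extend it to networked storage with dissipation, and their bound also stays positive for given devices. Online feedback methods [5], [6] instead follow a moving optimizer, with an error that grows with its drift.

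Fan *et al.* [1] combine the two approaches in the LOOD algorithm. Their main result [1, Theorem 3] is

$$\overline{\Phi}_{OD}\le \overline{\Phi}^*+B/V+NLY. \tag{1}$$

Here $\overline{\Phi}_{OD}$ and $\overline{\Phi}^*$ are the online and optimal time-average losses. The comfort bands cap $V$, while $Y$ grows with the drift of the optimal multipliers and with the measurement error.

Work on online control bounds the regret instead. Nonhoff and Müller [7] enforce state and input constraints, with a regret that depends on the variation of the costs. Asgari and Neely [8] obtain regret of order about $\sqrt T$ for leaky storage, relative to a class of fixed policies. Abdullah *et al.* [9] treat time-varying constraints with finite memory, and their dynamic regret becomes $O(1)$ under perfect predictions. These works allow costs that are revealed after the decision, whereas customers in [1] know their own losses. The closest result in form is that of Yu and Neely [10]. They show that dual ascent on a *static* strongly convex program, started from zero, accumulates no excess cost. We know of no such guarantee for a forecast-free controller with hard time-coupling constraints.

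This paper proposes a retention-weighted online distributed (ROOD) algorithm for the model of [1]. The contributions are as follows.

(1) For fully sized IACs, we replace (1) by $\overline{\Phi}_{OD}\le\overline{\Phi}^*$. The underlying inequality holds on every input sequence and finite horizon, against a scheduler that knows the future. It needs no statistical model, slow variation or wide comfort band. All IACs in the case study of [1] are fully sized. Undersized units add one explicit term, which depends on the ambient temperature drift but not on the variation of loads, PV output or the power reference.

(2) As in [1], network constraints can be violated, and we bound the violation. Under a Slater condition, the signed excess over the measurement error sums to at most a constant on every time window. We also give per-slot bounds in terms of the input drift. None of these results requires a separation between thermal and price time scales.

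(3) We prove lower bounds for all causal controllers. They show that the order of our per-slot bound in the drift, obtained under quadratic growth, is optimal for a zero gap. They also show that the term for undersized IACs cannot be removed.

Section II gives the models and Section III the algorithm. Section IV states the guarantees, Section V gives the lower bounds, and Section VI concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $P_X$ is the projection onto $X$. The positive part $[\cdot]_+$ and vector inequalities are componentwise. $\mathbf 1$ is the all-ones vector.

*Definitions:*

1) The *time average* of a sequence is $\overline{x}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tx^t$.

2) A controller is *causal* if its decision in slot $t$ depends only on the inputs of slots $1,\dots,t$ and on independent randomness.

## II. SYSTEM MODELS

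We use the model of [1] in shifted variables. The network has $N$ nodes, and slots are indexed by $t=1,2,\dots$. The *inputs* are the available PV power, the inelastic loads, the substation reference and the ambient temperature $T^t_{\rm amb}$. They are arbitrary bounded sequences.

### A. Node Models

*1) PV Inverter Model*

Inverter $i$ chooses a curtailment $y^p_i$ and a reactive output $y^q_i$ subject to

$$0\le y_i^p\le P_i^{{\rm av},t},\qquad (P_i^{{\rm av},t}-y_i^p)^2+(y_i^q)^2\le (S_i^{\rm PV})^2. \tag{2}$$

We stack these variables in $\mathbf y^t=(y_l^t)$, which ranges over a nonempty closed convex set $\mathcal Y^t$. Their loss is $\sum_lc_l(y_l^t)^2$, with $c_l>0$.

*2) IAC Model*

Let $x_j^t$ be the temperature of room $j$ at the end of slot $t$, minus its setpoint. The thermal model and its limits are

$$x_j^t=\eta_jx_j^{t-1}+w_j^t-u_j^t,\qquad |x_j^t|\le h_j,\qquad u_j^{\min}\le u_j^t\le u_j^{\max}. \tag{3}$$

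Here $\eta_j\in(0,1)$ is the retention factor, and we put $\gamma_j=1-\eta_j$. In the notation of [1], $u_j^t=\Omega_js_j^t$ is the scaled operating power and $w_j^t=\gamma_j(T^t_{\rm amb}-T_j^{\rm set}-f_jW_j)$. The room's loss is $c_j(x_j^t)^2$, with $c_j>0$.

The temperatures that can be held constant in slot $t$ form the interval

$$X_j^t=\{x:\ |x|\le h_j,\ \ u_j^{\min}\le w_j^t-\gamma_jx\le u_j^{\max}\}. \tag{4}$$

**Assumption 1:** $X_j^t\neq\emptyset$ for all $j,t$, and $x_j^0\in X_j^1$.

We call IAC $j$ *fully sized* if $X_j^t=[-h_j,h_j]$ for all $t$. Let $\mathcal J_0$ contain the other, *undersized*, IACs. Let $\Delta_a$ bound $|T^{t+1}_{\rm amb}-T^t_{\rm amb}|$, and define

$$\mathcal E=\Delta_a^2\sum_{j\in\mathcal J_0}\frac{c_j}{\gamma_j^2},\qquad H=\sum_j\frac{c_jh_j^2}{\gamma_j}. \tag{5}$$

Thus $\mathcal E=0$ when all IACs are fully sized, however fast the weather changes.

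**Remark 1:** With the parameters of [1, Section V-A], holding a temperature in the band takes between 104 W and 300 W. Every unit there can operate throughout 80–500 W, so $\mathcal E=0$.

*3) Aggregate Model*

The decision in slot $t$ is $\mathbf z^t=(\mathbf y^t,\mathbf u^t)$, and the total loss is

$$U^t=U(\mathbf y^t,\mathbf x^t)=\sum_lc_l(y_l^t)^2+\sum_jc_j(x_j^t)^2. \tag{6}$$

A trajectory is *admissible* if it starts from $\mathbf x^0$ and satisfies (2) and (3).

### B. Network Model

After power flow linearization, the voltage and substation tracking constraints become $2N+2$ affine inequalities

$$g^t(\mathbf z^t)=\mathbf G\mathbf z^t+\mathbf b^t\le 0. \tag{7}$$

A tracking row that is switched off receives an offset so negative that it cannot bind. The analysis allows any fixed matrix $\mathbf G$. With $\mathbf C$ the diagonal matrix of the coefficients $c_l,c_j$, put

$$\Lambda=\|\mathbf G\mathbf C^{-1/2}\|^2. \tag{8}$$

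After the customers act, the operator obtains a measured constraint vector $\mathbf g^{m,t}$. We use the error model of [1, Assumption 4].

**Assumption 2:** $\|\mathbf g^{m,t}-g^t(\mathbf z^t)\|\le e$ for all $t$.

### C. Problem Formulation

Our benchmark is the clairvoyant optimum

$$\mathrm{OPT}_T=\min\Big\{\sum_{t=1}^TU^t:\ \text{admissible trajectories satisfying (7) for all }t\le T\Big\}, \tag{9}$$

with value $+\infty$ if there is no such trajectory.

For random inputs, $\overline\Phi^*$ in (1) is the least expected time-average loss of a policy that satisfies all constraints. Each sample path of such a policy is feasible in (9). Hence $\limsup_T\mathbb E[\mathrm{OPT}_T]/T\le\overline\Phi^*$.

## III. ROOD ALGORITHM

### A. Decoupling the Temperature Constraints

Let $\mu_j^t$ be the price per unit of $u_j^t$. Room $j$ solves the one-slot problem

$$\min\ \frac{c_j}{\gamma_j}(x_j^t)^2+\mu_j^tu_j^t\quad\text{subject to (3)}. \tag{10}$$

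The weight $1/\gamma_j=\sum_{k\ge0}\eta_j^k$ measures how long the room retains the effect of an action. The solution is

$$x_j^t=P_{I_j^t}(a_j^t),\qquad a_j^t=\frac{\gamma_j\mu_j^t}{2c_j}, \tag{11}$$

where

$$I_j^t=[-h_j,h_j]\cap[\eta_jx_j^{t-1}+w_j^t-u_j^{\max},\ \eta_jx_j^{t-1}+w_j^t-u_j^{\min}].$$

The room moves toward a target as fast as it can. Such "most rapid approach" rules go back to Spence and Starrett [11].

**Remark 2:** At an interior resting point, the virtual queue of [1] gives $\mu_j=2c_jx_j+(x_j+o_j)/V$, where the offset $o_j$ is fixed at initialization. Steady-state optimality requires $\mu_j=2c_jx_j/\gamma_j$. These relations agree at all prices only if $o_j=0$ and $1/V=2c_j\eta_j/\gamma_j$. A common $V$ cannot achieve this for general heterogeneous rooms, which motivates (10).

**Lemma 1:** Under Assumption 1, $I_j^t\ne\emptyset$ for all $t$. The distance $\omega_j^t$ from $x_j^{t-1}$ to $I_j^t$ is zero for a fully sized IAC and at most $\Delta_a$ otherwise.

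*Proof:* See Appendix A.

The next lemma is the main new step. It compares (11) with any admissible trajectory, marked by tildes, even when power and temperature limits are active. Put $r_j^t=x_j^t-\tilde x_j^t$ and

$$S_j^t=\frac{2c_j\eta_j}{\gamma_j}\max\{x_j^tr_j^{t-1},\ a_j^tr_j^{t-1}\}.$$

**Lemma 2:** Under Assumption 1, for any price sequence and each room (index $j$ omitted),

$$\begin{aligned}&c(x^t)^2-c(\tilde x^t)^2+\mu^t(u^t-\tilde u^t)\\&\quad\le S^t-S^{t+1}-c(r^t)^2+\eta\max\Big\{|\mu^{t+1}-\mu^t|,\ \frac{2c\,\omega^{t+1}}{\gamma}\Big\}|r^t|.\end{aligned} \tag{12}$$

*Proof:* See Appendix B.

A storage term that is linear in the state is familiar from economic model predictive control [12]. The maximum in $S^t$ is what handles saturation.

**Remark 3:** For a fully sized IAC, sum (12) and complete the square. A customer who knew all future prices and weather could save at most

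$$\frac{\eta^2}{4c}\sum_{t\le T}(\mu^{t+1}-\mu^t)^2+2h|\mu^{T+1}|$$

relative to (11). Dual ascent produces a negative term that is also quadratic in the price increments. Section IV sets one against the other.

### B. Online Distributed Dual Ascent

The operator keeps multipliers $\mathbf d^t$ and filtered multipliers $\boldsymbol\pi^t$, and posts $\boldsymbol\mu^t=\mathbf G^\top\boldsymbol\pi^t$. Up to signs and the factors $1/\Omega_j$, these entries are the nodal active and reactive power incentives of [1]. The inverters respond, separately, with

$$\mathbf y^t=\arg\min_{\mathbf y\in\mathcal Y^t}\sum_l(c_ly_l^2+\mu_l^ty_l). \tag{13}$$

Given a filter coefficient $\phi\in[0,1)$ and a threshold $\tau\in\mathbb R$, the updates are

$$\hat{\mathbf g}^t=\mathbf g^{m,t}-\tau\mathbf 1,\qquad \mathbf d^{t+1}=[\mathbf d^t+\delta\hat{\mathbf g}^t]_+,\qquad \boldsymbol\pi^{t+1}=\phi\boldsymbol\pi^t+(1-\phi)\mathbf d^{t+1}. \tag{14}$$

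The default is $\tau=e$, which disregards an excess that the measurement error could explain. Throughout, the step size satisfies

$$0<\delta\le\frac{(1-\phi)^2}{8\Lambda}. \tag{15}$$

The smoothness constant $L_D$ of [1, Lemma 5] obeys $\Lambda\le2L_D$. For fixed $\phi$, (15) therefore admits steps of the order $1/L_D$ used there.

---

**ROOD Algorithm**

**Initialization:** $\mathbf d^1=\boldsymbol\pi^1=0$.

**for** $t=1,2,\dots$

[P1] The operator posts $\boldsymbol\mu^t=\mathbf G^\top\boldsymbol\pi^t$.

[P2] Customers apply (11) and (13).

[P3] The operator measures $\mathbf g^{m,t}$ and applies (14).

**end for**

---

## IV. PERFORMANCE ANALYSIS

Assumptions 1 and 2 and condition (15) hold throughout this section. Put $\mathbf k^t=\mathbf d^{t+1}-\boldsymbol\pi^t$ and $\mathbf k^0=0$. For an admissible comparison trajectory, define

$$\begin{gathered}K^t=\phi(1-\phi)\|\mathbf k^{t-1}\|^2,\qquad J^t=\|\mathbf d^t\|^2+K^t,\\ \Psi^t=\frac{J^t}{2\delta}+\sum_j\Big[S_j^t+\frac{c_j}4(r_j^{t-1})^2\Big].\end{gathered} \tag{16}$$

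Note that $\Psi^1=0$, and that $\Psi^{t+1}$ involves the comparison trajectory only through slot $t$.

**Lemma 3:** For every admissible comparison trajectory and every $t$,

$$\begin{aligned}U^t-\tilde U^t+\frac{(1-\phi)^2}{8\delta}\|\mathbf k^t\|^2\le{}&\Psi^t-\Psi^{t+1}+4\mathcal E\\&+(\mathbf d^{t+1})^\top\big[g^t(\tilde{\mathbf z}^t)+(e-\tau)\mathbf 1\big],\end{aligned} \tag{17}$$

and

$$\frac{J^t}{4\delta}\le\Psi^t\le\frac{3J^t}{4\delta}+6H. \tag{18}$$

*Proof:* See Appendix C.

We first bound the network violation, using a Slater condition on whole trajectories.

**Assumption 3:** Some admissible trajectory has $g^t(\tilde{\mathbf z}^t)\le-\zeta\mathbf 1$ and $\tilde U^t\le U^\circ$ for all $t$, where $\zeta>0$ and $\zeta_\tau:=\zeta+\tau-e>0$.

The algorithm does not need to know this trajectory. Write $U_0=U^\circ+4\mathcal E$.

**Theorem 1:** *(Bounded incentives and cumulative violation)* Under Assumption 3, $\|\mathbf d^t\|\le d_{\max}$ and $\|\boldsymbol\pi^t\|\le d_{\max}$ for all $t$, where

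$$d_{\max}^2=3\Big(\frac{U_0}{\zeta_\tau}\Big)^2+24\delta\Big(\frac{\phi U_0}{1-\phi}+H\Big). \tag{19}$$

For all $t_1\le t_2$ and all $T$,

$$\Big\|\Big[\sum_{t=t_1}^{t_2}(\mathbf g^{m,t}-\tau\mathbf 1)\Big]_+\Big\|\le\frac{d_{\max}}\delta, \tag{20}$$

$$\frac1T\sum_{t=1}^T\|\mathbf d^{t+1}\|_1\le\frac{U_0}{\zeta_\tau}. \tag{21}$$

*Proof:* See Appendix D.

In (20), slack in one slot can cancel a violation in another. To bound the per-slot violation $\mathrm{vio}^t=\|[\mathbf g^{m,t}-\tau\mathbf 1]_+\|$, we use the steady-state dual function

$$D^t(\mathbf d)=\min_{\mathbf y\in\mathcal Y^t,\ x_j\in X_j^t}\Big\{U(\mathbf y,\mathbf x)+\mathbf d^\top\big[g^t(\mathbf y,\mathbf w^t-\boldsymbol\Gamma\mathbf x)-\tau\mathbf 1\big]\Big\}, \tag{22}$$

where $\boldsymbol\Gamma=\mathrm{diag}(\gamma_j)$. The *input drift* is

$$\Delta^t=\sup_{\mathbf d\ge0}\|\nabla D^{t+1}(\mathbf d)-\nabla D^t(\mathbf d)\|. \tag{23}$$

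It is the largest one-slot change of the steady-state constraint vector at frozen prices, and it does not depend on the algorithm's trajectory. If only the loads and the reference vary, then $\Delta^t=\|\mathbf b^{t+1}-\mathbf b^t\|$.

**Assumption 4:** *(Quadratic growth)* There is $\sigma>0$ such that each $D^t$ has a maximizer $\mathbf d^{t,*}$ over $\mathbf d\ge0$ satisfying

$$D^t(\mathbf d^{t,*})-D^t(\mathbf d)\ge\tfrac\sigma2\|\mathbf d-\mathbf d^{t,*}\|^2\qquad\text{for all }\mathbf d\ge0\text{ with }\|\mathbf d\|\le d_{\max}.$$

**Theorem 2:** *(Per-slot violation and tracking)* Let $e_0^2=e^2+3\Lambda\mathcal E$. Under Assumption 3,

$$\overline{\mathrm{vio}^2}\le18e_0^2+\frac{8d_{\max}}\delta\,\overline\Delta. \tag{24}$$

Suppose Assumption 4 also holds, and put

$$(v^t)^2=36e_0^2+\Big(1+\frac{16}{\delta\sigma}\Big)^2(\Delta^t)^2,\qquad\theta=\min\Big\{\frac{\delta\sigma}{64},\frac{1-\phi}2,\frac{\min_j\gamma_j}2\Big\}.$$

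Then

$$\overline{\mathrm{vio}^2}\le\overline{v^2}. \tag{25}$$

Moreover, for a constant $C_0$ independent of $t$,

$$(\mathrm{vio}^t)^2\le C_0(1+\theta)^{-t}+\sum_{s=1}^t(1+\theta)^{s-t}(v^s)^2. \tag{26}$$

The right side of (26) also bounds $\frac{\sigma^2}8\|\mathbf d^{t+1}-\mathbf d^{t+1,*}\|^2$.

*Proof:* See Appendix E.

**Theorem 3:** *(Main results)* Under Assumptions 1 and 2 and condition (15), ROOD satisfies all temperature and device limits in every slot. In addition:

(a) If $\tau=e$, then on every input sequence and for every $T$,

$$\sum_{t=1}^TU^t+\frac\delta4\Big\|\Big[\sum_{t=1}^T(\mathbf g^{m,t}-e\mathbf 1)\Big]_+\Big\|^2\le\mathrm{OPT}_T+4\mathcal ET. \tag{27}$$

(b) If $\tau=e$ and all IACs are fully sized, then for any law of the inputs the expected time-average loss of ROOD satisfies

$$\boxed{\ \overline\Phi_{OD}\le\overline\Phi^*.\ } \tag{28}$$

(c) For any $\tau$ for which Assumption 3 holds, the violation bounds (20) and (24) hold together with

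$$\frac1T\sum_{t=1}^TU^t\le\frac{\mathrm{OPT}_T}T+4\mathcal E+[e-\tau]_+\frac{U_0}{\zeta_\tau}\qquad\text{for every }T. \tag{29}$$

*Proof:* See Appendix F.

For example, $\tau=0$ makes the measured constraints hold on average with no tolerance. When $e<\zeta$, this adds at most $eU_0/(\zeta-e)$ to the gap. A negative threshold can enforce the constraints slot by slot.

**Corollary 1:** *(Per-slot feasibility)* Suppose Assumptions 3 and 4 hold, $v^t\le v$ for all $t$, and $\tau<-v\sqrt{1+1/\theta}$. Then $\mathbf g^{m,t}\le0$ for all sufficiently large $t$, and the gap in (29) is $4\mathcal E+(e+|\tau|)U_0/\zeta_\tau$.

*Proof:* See Appendix F.

**Remark 4:** Ref. [1] obtains strong concavity by subtracting $\frac\varphi2\|\mathbf d\|^2$ from the Lagrangian. Our results cover this device. Append to $\mathbf y$ an unconstrained vector $\boldsymbol\xi$ with loss $\|\boldsymbol\xi\|^2/(2\varphi)$, and subtract $\boldsymbol\xi$ from $g^t$ and $\mathbf g^{m,t}$. Then $\boldsymbol\xi^t=\varphi\boldsymbol\pi^t$, $\Lambda$ becomes $\Lambda+2\varphi$, and Assumption 4 holds with $\sigma=\varphi$. The proofs are unchanged. Comparison trajectories may take $\boldsymbol\xi=0$, so (28) and (29) remain valid. The violation bounds then apply to $\mathbf g^{m,t}-\varphi\boldsymbol\pi^t$, which differs from $\mathbf g^{m,t}$ by at most $\varphi d_{\max}$ in norm.

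**Remark 5:** Parts (a) and (b) need no Slater condition and no bound on the drift of the multipliers. Assumption 3 is stronger than the slotwise Slater condition of [1], because it includes the temperature limits. No theorem of [1] is used in our proofs.

## V. CASE STUDY

Two analytically solvable cases test the sharpness of Section IV. In both, $e=0$. The controller is any causal rule that produces admissible trajectories, and it may know all model parameters. Its expected gap is $\mathsf R_T=\frac1T\mathbb E[\sum_{t\le T}U^t-\mathrm{OPT}_T]$.

### A. Necessity of Network Violation

A random power surplus must be absorbed by cooling or by curtailment. There is one room, with $\eta=1/2$, $c=7/8$, $h=5$, $w^t=10$, $u^t\in[0,20]$ and $x^0=-4$. There is one curtailment variable $y^t\in[0,100]$, with loss $(y^t)^2$. The only network constraint is

$$g^t=19+\tfrac\Delta2\varsigma^t-u^t-y^t\le0,$$

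where $0<\Delta\le1$ and the $\varsigma^t$ are independent uniform signs.

The IAC is fully sized and $\Delta^t\le\Delta$. The trajectory $x\equiv-4$, $y\equiv10$ gives $\zeta=2.5$ and $U^\circ=114$. Since $\Lambda=15/7$, (19) gives $d_{\max}<200$ for all $\tau\in[-1,0]$. On $[0,200]$ the PV contributes $-d^2/4$ to $D^t$, and $D^t$ is decreasing at $d=200$. Hence Assumption 4 holds with $\sigma=1/2$.

Put $\mathsf G_T=\frac1T\mathbb E\sum_{t\le T}g^t$ and $\mathsf V_T=\frac1T\mathbb E\sum_{t\le T}[g^t]_+$.

**Proposition 1:** Every causal controller satisfies

$$\mathsf R_T+\Big(14-\frac{7\Delta}9\Big)\mathsf G_T+\frac{14\Delta}9\mathsf V_T\ge\frac{7\Delta^2}{960}-O(1/T). \tag{30}$$

In particular:

(i) If $\limsup\mathsf R_T\le0$ and $\limsup\mathsf G_T\le0$, then $\liminf\mathsf V_T\ge3\Delta/640$.

(ii) If $\mathsf V_T\to0$ and the controller acts before observing $\varsigma^t$, as LOOD and ROOD do, then $\liminf\mathsf R_T\ge6\Delta$.

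*Proof:* See Appendix G.

Fix $\delta$ and $\phi$. With $\tau=0$, ROOD meets the hypotheses of (i) and has root-mean-square violation $O(\Delta)$ by (25). For small $\Delta$, Corollary 1 applies with $-\tau$ a constant multiple of $\Delta$, and gives eventual feasibility with gap $O(\Delta)$. Both settings thus attain the optimal order in $\Delta$.

### B. Necessity of the Term for Undersized IACs

Take one room with $\eta=1/2$, $c=h=1$, $u^t\in[0,2]$ and $x^0=0$, and no network constraint that can bind. Let $0<\varepsilon\le1/2$. In odd slots $w^t=2-\varepsilon$. In even slots $w^t=2\pm\varepsilon$, with independent uniform signs. Assumption 1 holds, $\Delta_a=4\varepsilon$ and $\mathcal E=64\varepsilon^2$.

**Proposition 2:** For even $T$, every causal controller has $\mathsf R_T\ge\varepsilon^2/45=\mathcal E/2880$.

*Proof:* See Appendix G.

The clairvoyant scheduler gains here by precooling before the slots in which the IAC is too weak.

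## VI. CONCLUSION

Weighting each room's discomfort by its retention time makes the value of foresight quadratic in the price increments, and dual ascent absorbs a term of this form. For fully sized IACs, this removes both error terms in the main theorem of [1], on every input sequence and against a clairvoyant benchmark. The network constraints are met in the cumulative and per-slot senses of Theorems 1 and 2, under the conditions stated there.

The analysis uses positive leakage, strongly convex quadratic losses and a fixed sensitivity matrix. It does not cover lossless batteries or linear losses. The constants have not been optimized, and numerical tests on a feeder are left for future work.

## APPENDIX A: PROOF OF LEMMA 1

We omit the room index. If $|x^{t-1}|\le h$ and $x\in X^t$, the allowed input $w^t-\gamma x$ leads to $\eta x^{t-1}+\gamma x\in[-h,h]$. By induction, $I^t\neq\emptyset$.

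Let $\psi^t=w^t-\gamma x^{t-1}$ be the input that would hold the temperature. The set $I^t$ is a nonempty intersection of two intervals, and the first contains $x^{t-1}$. So $\omega^t$ is the distance from $x^{t-1}$ to the second, which equals the distance from $\psi^t$ to $[u^{\min},u^{\max}]$. This is zero for a fully sized IAC.

In general, (3) gives $\psi^{t+1}=\eta\psi^t+\gamma u^t+w^{t+1}-w^t$. Distance to an interval is convex and 1-Lipschitz, so $\omega^{t+1}\le\eta\omega^t+\gamma\Delta_a$. Since $\omega^1=0$, we get $\omega^t\le\Delta_a$. ∎

## APPENDIX B: PROOF OF LEMMA 2

Put $\nu=x^t-a^t$. If $\nu>0$, then (11) gives

$$x^t=\min I^t=\max\{-h,\ \eta x^{t-1}+w^t-u^{\max}\}.$$

Admissibility gives $\tilde x^t\ge\max\{-h,\ \eta\tilde x^{t-1}+w^t-u^{\max}\}$. Hence $r^t\le\eta[r^{t-1}]_+$. If $\nu<0$, the symmetric argument gives $-r^t\le\eta[-r^{t-1}]_+$. In all cases,

$$[\nu r^t]_+\le\eta[\nu r^{t-1}]_+. \tag{31}$$

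Let $F(x,a,r)=\max\{xr,ar\}=ar+[(x-a)r]_+$, so that $S^t=\frac{2c\eta}\gamma F(x^t,a^t,r^{t-1})$. Denote the left side of (12) by $\ell^t$. Then

$$\begin{aligned}\frac\gamma{2c}\big(\ell^t+c(r^t)^2\big)&\overset{(a)}=\gamma x^tr^t+a^t(\eta r^{t-1}-r^t)\\&=\gamma\nu r^t+\eta a^t(r^{t-1}-r^t)\\&\overset{(b)}\le\eta F(x^t,a^t,r^{t-1})-\eta F(x^t,a^t,r^t).\end{aligned} \tag{32}$$

Equality (a) uses $u^t-\tilde u^t=\eta r^{t-1}-r^t$ and $\mu^t=2ca^t/\gamma$. Inequality (b) uses $\gamma\nu r^t\le[\nu r^t]_+-\eta[\nu r^t]_+$ and (31).

Now let $x^\sharp=P_{I^{t+1}}(x^t)$, so that $|x^\sharp-x^t|=\omega^{t+1}$. The point $x^{t+1}$ is the projection of $a^{t+1}$ onto an interval containing $x^\sharp$, so it lies between $a^{t+1}$ and $x^\sharp$. Therefore

$$\begin{aligned}F(x^{t+1},a^{t+1},r^t)&\le F(x^\sharp,a^{t+1},r^t)\\&\le F(x^t,a^t,r^t)+\max\{\omega^{t+1},|a^{t+1}-a^t|\}\,|r^t|.\end{aligned}$$

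Use this to bound the last term of (32), and multiply by $2c/\gamma$. This gives (12). ∎

## APPENDIX C: PROOF OF LEMMA 3

*Step 1: The filter.* Let $\mathbf q^t=\mathbf d^{t+1}-\mathbf d^t$. From (14),

$$\boldsymbol\pi^{t+1}-\boldsymbol\pi^t=(1-\phi)\mathbf k^t,\qquad\boldsymbol\pi^t=\mathbf d^t-\phi\mathbf k^{t-1},\qquad\mathbf k^t=\phi\mathbf k^{t-1}+\mathbf q^t. \tag{33}$$

Convexity gives $\|\mathbf k^t\|^2\le\phi\|\mathbf k^{t-1}\|^2+\|\mathbf q^t\|^2/(1-\phi)$. Equivalently,

$$\|\mathbf q^t\|^2\ge(1-\phi)^2\|\mathbf k^t\|^2+K^{t+1}-K^t. \tag{34}$$

*Step 2: The dual update.* The projection in (14) satisfies

$$(\hat{\mathbf g}^t-\mathbf q^t/\delta)^\top(\mathbf d-\mathbf d^{t+1})\le0\qquad\text{for all }\mathbf d\ge0. \tag{35}$$

Following [10, Lemmas 3 and 4], we price the constraints at the *updated* multiplier. Take $\mathbf d=0$ in (35). Using $2(\mathbf d^{t+1})^\top\mathbf q^t=\|\mathbf d^{t+1}\|^2-\|\mathbf d^t\|^2+\|\mathbf q^t\|^2$, (34) and Assumption 2, we obtain

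$$(\mathbf d^{t+1})^\top[g^t(\mathbf z^t)+(e-\tau)\mathbf 1]\ge(\mathbf d^{t+1})^\top\hat{\mathbf g}^t\ge\frac{J^{t+1}-J^t+(1-\phi)^2\|\mathbf k^t\|^2}{2\delta}. \tag{36}$$

*Step 3: The devices.* Put $\boldsymbol\kappa=\mathbf G^\top\mathbf k^t$. Then $\mathbf G^\top\mathbf d^{t+1}=\boldsymbol\mu^t+\boldsymbol\kappa$ and $\boldsymbol\mu^{t+1}-\boldsymbol\mu^t=(1-\phi)\boldsymbol\kappa$. We bound

$$A^t:=U^t-\tilde U^t+(\boldsymbol\mu^t+\boldsymbol\kappa)^\top(\mathbf z^t-\tilde{\mathbf z}^t)$$

device by device. By optimality in (13), the PV part is at most

$$\sum_l\big[-c_l(y_l^t-\tilde y_l^t)^2+\kappa_l(y_l^t-\tilde y_l^t)\big]\le\sum_l\frac{\kappa_l^2}{4c_l}.$$

For a room, the inequality $|p||r|\le p^2/c+cr^2/4$ bounds the last term of (12) by

$$\frac c4(r^t)^2+\frac{\kappa^2}c+\frac{4c(\omega^{t+1})^2}{\gamma^2}.$$

It also gives

$$\kappa(u^t-\tilde u^t)=\kappa(\eta r^{t-1}-r^t)\le\frac c4(r^{t-1})^2+\frac c4(r^t)^2+\frac{2\kappa^2}c.$$

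By Lemma 2, the room's part of $A^t$ is therefore at most

$$S^t-S^{t+1}+\frac c4\big[(r^{t-1})^2-(r^t)^2\big]+\frac{3\kappa^2}c+\frac{4c(\omega^{t+1})^2}{\gamma^2}.$$

Sum over the devices. Lemma 1 and $\|\mathbf C^{-1/2}\boldsymbol\kappa\|^2\le\Lambda\|\mathbf k^t\|^2$ give

$$A^t\le\Big(\Psi^t-\frac{J^t}{2\delta}\Big)-\Big(\Psi^{t+1}-\frac{J^{t+1}}{2\delta}\Big)+3\Lambda\|\mathbf k^t\|^2+4\mathcal E.$$

On the other hand, $A^t=U^t-\tilde U^t+(\mathbf d^{t+1})^\top[g^t(\mathbf z^t)-g^t(\tilde{\mathbf z}^t)]$. Insert (36) and use $3\Lambda\le3(1-\phi)^2/(8\delta)$. This proves (17).

*Step 4: Bounds on $\Psi^t$.* Write $r=r^{t-1}$, so $|r|\le2h$. For each room,

$$S^t\ge\eta\mu^tr\ge-\frac{(\mu^t)^2}c-\frac c4r^2,$$

$$S^t+\frac c4r^2\le\frac{4ch^2}\gamma+|\mu^t||r|+\frac c4r^2\le\frac{6ch^2}\gamma+\frac{(\mu^t)^2}c.$$

By (8), (33) and (15),

$$\sum_j\frac{(\mu_j^t)^2}{c_j}\le\Lambda\|\boldsymbol\pi^t\|^2\le2\Lambda\big(\|\mathbf d^t\|^2+\phi^2\|\mathbf k^{t-1}\|^2\big)\le\frac{J^t}{4\delta}.$$

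These three estimates give (18). ∎

## APPENDIX D: PROOF OF THEOREM 1

We use a Slater drift argument of the kind in [2]. Apply (17) to the trajectory of Assumption 3. Since $U^t\ge0$,

$$\Psi^{t+1}-\Psi^t\le U_0-\zeta_\tau\|\mathbf d^{t+1}\|_1-\frac{(1-\phi)^2}{8\delta}\|\mathbf k^t\|^2. \tag{37}$$

Summing, with $\Psi^1=0\le\Psi^{T+1}$, gives (21).

If $\Psi^{t+1}>\Psi^t$, then (37) forces $\|\mathbf d^{t+1}\|\le U_0/\zeta_\tau$ and $K^{t+1}\le8\delta\phi U_0/(1-\phi)$. The upper bound in (18) then gives $4\delta\Psi^{t+1}\le d_{\max}^2$. By induction, $4\delta\Psi^t\le d_{\max}^2$ for all $t$. The lower bound in (18) yields $\|\mathbf d^t\|\le d_{\max}$. The same bound holds for $\boldsymbol\pi^t$, which is a convex combination of $\mathbf d^1,\dots,\mathbf d^t$.

Finally, (14) implies $\delta\hat{\mathbf g}^t\le\mathbf q^t$. Without any use of Assumption 3, this gives

$$\delta\sum_{t=t_1}^{t_2}\hat{\mathbf g}^t\le\mathbf d^{t_2+1}-\mathbf d^{t_1}\le\mathbf d^{t_2+1}. \tag{38}$$

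Inequality (20) follows. ∎

## APPENDIX E: PROOF OF THEOREM 2

In the variables $\mathbf C^{1/2}(\mathbf y,\mathbf x)$, the loss in (22) is 2-strongly convex and the constraint map is $\sqrt\Lambda$-Lipschitz. By the standard smoothness result for dual functions [10, Lemma 7], $\nabla D^t(\mathbf d)$ is the bracket in (22) at the minimizer, and $\nabla D^t$ is $\Lambda/2$-Lipschitz. At $\mathbf d=\boldsymbol\pi^t$, the minimizer consists of $\mathbf y^t$ and $\hat x_j^t=P_{X_j^t}(a_j^t)$.

*Step 1: The thermal lag.* For one room, put $\rho^t=x^{t-1}-\hat x^t$ and $p=\hat x^t+\eta\rho^t$. By Appendix A, $p\in I^t$. So $x^t$ lies between $a^t$ and $p$.

We claim that $x^t$ lies between $\hat x^t$ and $p$. This is clear if $a^t=\hat x^t$. If $a^t<\hat x^t$, then $x^t\le\max\{\hat x^t,p\}$ and $\hat x^t=\min X^t$. In this case either $\hat x^t=-h\le x^t$, or $\gamma\hat x^t=w^t-u^{\max}$ and hence $p\le x^t$. The case $a^t>\hat x^t$ is symmetric. The claim yields

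$$|x^t-\hat x^t|\le\eta|\rho^t|,\qquad|u^t-(w^t-\gamma\hat x^t)|=|p-x^t|\le|\rho^t|. \tag{39}$$

The endpoints of $X^t$ move by at most $\Delta_a$ per slot, and they are fixed for a fully sized IAC. Hence

$$|\hat x^{t+1}-\hat x^t|^2\le|a^{t+1}-a^t|^2+\Delta_a^2,$$

where the last term is needed only for rooms in $\mathcal J_0$. By (39) and convexity,

$$(\rho^{t+1})^2\le\eta(\rho^t)^2+|\hat x^{t+1}-\hat x^t|^2/\gamma.$$

Define $L^t=\sum_jc_j(\rho_j^t)^2$ and $R^t=\sum_jc_j(\rho_j^t)^2/\gamma_j$. Multiply by $c/\gamma$, sum over the rooms, and use (33) to get

$$R^{t+1}\le R^t-L^t+\frac\Lambda4\|\mathbf k^t\|^2+\mathcal E. \tag{40}$$

*Step 2: Ascent.* Let $n^t=\|\nabla D^t(\mathbf d^{t+1})-\hat{\mathbf g}^t\|$ and $Q^t=\|\mathbf q^t\|/\delta+n^t$. Since $\delta\hat{\mathbf g}^t\le\mathbf q^t$, we have $\mathrm{vio}^t\le Q^t$. By (39), $\|\nabla D^t(\boldsymbol\pi^t)-\hat{\mathbf g}^t\|\le\sqrt{\Lambda L^t}+e$. Therefore

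$$(n^t)^2\le3\Big(\frac{\Lambda^2}4\|\mathbf k^t\|^2+\Lambda L^t+e^2\Big). \tag{41}$$

Concavity and (35) with $\mathbf d=\mathbf d^t$ give

$$\begin{aligned}D^t(\mathbf d^{t+1})-D^t(\mathbf d^t)&\ge\frac{\|\mathbf q^t\|^2}\delta-n^t\|\mathbf q^t\|\ge\frac{\|\mathbf q^t\|^2}{2\delta}-\frac\delta2(n^t)^2\\&\ge\frac\delta8(Q^t)^2+\frac{\|\mathbf q^t\|^2}{4\delta}-\frac{3\delta}4(n^t)^2.\end{aligned}$$

Put $M_1^t=K^t/(4\delta)$ and $M_2^t=5\delta\Lambda R^t$. By (34), (41) and $5\delta\Lambda$ times (40), the last two terms together are at least

$$\begin{aligned}&M_1^{t+1}-M_1^t+M_2^{t+1}-M_2^t+\Big(\frac{(1-\phi)^2}{4\delta}-\frac{29}{16}\delta\Lambda^2\Big)\|\mathbf k^t\|^2\\&\quad+\frac{11}4\delta\Lambda L^t-\frac94\delta e^2-5\delta\Lambda\mathcal E.\end{aligned}$$

By (15), the term in $\|\mathbf k^t\|^2$ is at least $\frac{(1-\phi)^2}{8\delta}\|\mathbf k^t\|^2\ge\frac{1-\phi}2M_1^{t+1}$. The term in $L^t$ is at least $\frac12(\min_j\gamma_j)M_2^t$. So, for any $0\le\vartheta\le\frac12\min\{1-\phi,\min_j\gamma_j\}$,

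$$\begin{aligned}D^t(\mathbf d^{t+1})-D^t(\mathbf d^t)\ge{}&\frac\delta8(Q^t)^2+(1+\vartheta)M_1^{t+1}-M_1^t\\&+M_2^{t+1}-(1-\vartheta)M_2^t-\frac94\delta e_0^2.\end{aligned} \tag{42}$$

*Step 3: Proof of (24).* Put $D_0^t=D^t-D^t(0)$. By (23) and Theorem 1, $D_0^t(\mathbf d^{t+1})\le D_0^{t+1}(\mathbf d^{t+1})+d_{\max}\Delta^t$. Hence

$$\sum_{t=1}^T\big[D^t(\mathbf d^{t+1})-D^t(\mathbf d^t)\big]\le D_0^{T+1}(\mathbf d^{T+1})+d_{\max}\sum_{t=1}^T\Delta^t.$$

The first term on the right is at most $d_{\max}\|\nabla D^{T+1}(0)\|$, which is bounded because the inputs are. Sum (42) with $\vartheta=0$ and divide by $T$. This gives (24).

*Step 4: Quadratic growth.* Put

$$E^t=D^t(\mathbf d^{t,*})-D^t(\mathbf d^t),\qquad\hat E^t=D^t(\mathbf d^{t,*})-D^t(\mathbf d^{t+1}).$$

Concavity and (35) with $\mathbf d=\mathbf d^{t,*}$ give $\hat E^t\le Q^t\|\mathbf d^{t,*}-\mathbf d^{t+1}\|$. With Assumption 4, this yields $\sqrt{\hat E^t}\le\sqrt{2/\sigma}\,Q^t$.

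Next, apply (23) along the segment from $\mathbf d^{t+1}$ to $\mathbf d^{t+1,*}$, and use $D^t(\mathbf d^{t+1,*})\le D^t(\mathbf d^{t,*})$. This gives

$$E^{t+1}\le\hat E^t+\Delta^t\|\mathbf d^{t+1,*}-\mathbf d^{t+1}\|\le\hat E^t+\Delta^t\sqrt{2E^{t+1}/\sigma}.$$

Solving this quadratic inequality gives $\sqrt{E^{t+1}}\le\sqrt{2/\sigma}\,(Q^t+\Delta^t)$. Consequently,

$$E^{t+1}\le\frac4\sigma\big[(Q^t)^2+(\Delta^t)^2\big], \tag{43}$$

and

$$E^{t+1}-\hat E^t\le\frac{2\Delta^t}\sigma(Q^t+\Delta^t)\le\frac\delta{16}(Q^t)^2+\Big(\frac{16}{\delta\sigma^2}+\frac2\sigma\Big)(\Delta^t)^2.$$

The left side of (42) equals $E^t-\hat E^t$. Taking $\vartheta=\theta$, we obtain

$$\begin{aligned}&E^{t+1}+(1+\theta)M_1^{t+1}+M_2^{t+1}+\frac\delta{16}\big[(Q^t)^2+(\Delta^t)^2\big]\\&\qquad\le E^t+M_1^t+(1-\theta)M_2^t+\frac\delta{16}(v^t)^2.\end{aligned} \tag{44}$$

Summing (44) proves (25).

Finally, let $Z^t=(1+\theta)(E^t+M_1^t)+M_2^t$. By (43) and $\theta\le\delta\sigma/64$, the left side of (44) is at least $Z^{t+1}$. Since $1-\theta\le1/(1+\theta)$,

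$$\max\Big\{Z^{t+1},\ \frac\delta{16}\big[(Q^t)^2+(\Delta^t)^2\big]\Big\}\le\frac{Z^t}{1+\theta}+\frac\delta{16}(v^t)^2.$$

Iteration shows that $(Q^t)^2+(\Delta^t)^2$ is at most the right side of (26), with $C_0=16Z^1/\delta$. This proves (26). The bound on the multipliers follows from (43) and Assumption 4. ∎

## APPENDIX F: PROOFS OF THEOREM 3 AND COROLLARY 1

Lemma 1, (11) and (13) show that the ROOD trajectory is admissible. The loss bounds are trivial if (9) is infeasible. Otherwise, apply (17) to an optimal trajectory of (9), for which $(\mathbf d^{t+1})^\top g^t(\tilde{\mathbf z}^t)\le0$. Sum over $t$, and use $\Psi^1=0$ and (18):

$$\sum_{t=1}^TU^t+\frac{\|\mathbf d^{T+1}\|^2}{4\delta}\le\mathrm{OPT}_T+4\mathcal ET+(e-\tau)\sum_{t=1}^T\|\mathbf d^{t+1}\|_1. \tag{45}$$

For $\tau=e$, (45) and (38) give (27). When also $\mathcal E=0$, take expectations, divide by $T$ and use Section II-C to obtain (28). Inequality (29) follows from (45) and (21). The violation bounds in (c) are those of Theorems 1 and 2.

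For Corollary 1, (26) gives $\limsup_t\mathrm{vio}^t\le v\sqrt{1+1/\theta}<-\tau$. Since $\mathbf g^{m,t}\le(\tau+\mathrm{vio}^t)\mathbf 1$, the measured constraints eventually hold. The gap follows from (29). ∎

## APPENDIX G: PROOFS OF PROPOSITIONS 1 AND 2

*Proposition 1.* Extend the signs independently to all $t\in\mathbb Z$, and put $\beta^t=9+\frac\Delta2\varsigma^t$. By (3), $g^t=\beta^t+x^t-\frac12x^{t-1}-y^t$. Define

$$y_*^t=\frac7{15}\sum_{s\in\mathbb Z}4^{-|s|}\beta^{t+s},\qquad x_*^t=\frac47(y_*^{t+1}-2y_*^t).$$

Direct substitution gives $17y_*^t-4y_*^{t+1}-4y_*^{t-1}=7\beta^t$. Hence $\beta^t+x_*^t-\frac12x_*^{t-1}-y_*^t=0$. Also, $|y_*^t-7|\le7\Delta/18$ and $|x_*^t+4|\le2\Delta/3$.

In this instance, any temperature in the band can be reached from any other in one slot. The starred trajectory, with its first curtailment replaced by 20, is thus feasible from $x^0=-4$. Writing $U_*^t=U(y_*^t,x_*^t)$, we get $\mathrm{OPT}_T\le\sum_{t\le T}U_*^t+O(1)$.

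For the controller's trajectory, put $r^t=x^t-x_*^t$. Then $g^t=r^t-\frac12r^{t-1}-(y^t-y_*^t)$. Expanding the squares gives

$$U^t-U_*^t+2y_*^tg^t=\tfrac78(r^t)^2+(y^t-y_*^t)^2+y_*^{t+1}r^t-y_*^tr^{t-1}. \tag{46}$$

The last two terms telescope to $O(1)$.

The sign $\varsigma^{t+1}$ enters $x_*^t$ with coefficient $\Delta/15$ and $y_*^t$ with coefficient $7\Delta/120$. It is independent of $(x^t,y^t)$ and the other signs jointly. Therefore

$$\mathbb E\big[\tfrac78(r^t)^2+(y^t-y_*^t)^2\big]\ge\frac78\cdot\frac{\Delta^2}{225}+\frac{49\Delta^2}{14400}=\frac{7\Delta^2}{960}.$$

The range of $y_*^t$ gives $2y_*^tg^t\le(14-\frac{7\Delta}9)g^t+\frac{14\Delta}9[g^t]_+$. Averaging (46) now proves (30), and (i) follows.

In case (ii), $g^t=A+\frac\Delta2\varsigma^t$ with $A$ independent of $\varsigma^t$. Thus $\mathbb E[g^t]_+\ge\frac12(\mathbb Eg^t+\frac\Delta2)$, and so $\mathsf G_T\le2\mathsf V_T-\Delta/2$. Substituting in (30) and using $14-7\Delta/9>12$ proves (ii).

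*Proposition 2.* Consider an odd slot and the following even slot, and let $x$ be the temperature after the odd slot. With probability $1/2$, independently of $x$, the even slot has $w^t=2+\varepsilon$. Its temperature is then at least $x/2+\varepsilon$. The expected loss of the pair is therefore at least

$$\min_x\Big\{x^2+\tfrac12[x/2+\varepsilon]_+^2\Big\}=\tfrac49\varepsilon^2.$$

A clairvoyant scheduler can use the temperatures $(-2\varepsilon/5,\ 4\varepsilon/5)$ in such a hot pair, and $(0,0)$ otherwise. All the required inputs lie in $[2-\varepsilon,2]$, and its expected loss per pair is $\frac25\varepsilon^2$. The gap is thus at least $\frac12(\frac49-\frac25)\varepsilon^2=\varepsilon^2/45$ per slot. ∎
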